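# A Short Proof that MPEC and the Nested Fixed Point Approach Give the Same BLP Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The demand estimator of Berry, Levinsohn and Pakes (1995) can be computed by a nested fixed point (NFP) algorithm or as a mathematical program with equilibrium constraints (MPEC). Dubé, Fox and Su (2008) show that the two problems have equivalent first-order conditions. We give a short, self-contained proof for the static random coefficients logit model. We assume that all observed shares, including the outside good's, are positive, and that predicted shares are continuously differentiable on an open parameter set. The proof replaces the demand shocks by the predicted shares as coordinates, after which the equivalence can be read off. It includes the inversion of the share equations and uses no fixed point theorem. With twice continuously differentiable shares, a compact parameter set and bounded starting values, we also recover bounds on the effect of inner-loop error. The bound on the parameter estimates further requires quadratic growth of the objective function.

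## 1 Introduction

Much applied work on differentiated products rests on the estimator of Berry, Levinsohn and Pakes (1995), hereafter BLP. Its GMM objective function depends on demand shocks that are defined only implicitly, by matching predicted and observed market shares. NFP solves for these shocks at every trial parameter. Dubé, Fox and Su (2008, 2012), hereafter DFS, instead optimize over parameters and shocks together, with the share equations as constraints. Their proposal is justified by their Theorem 6, which says that the two problems have equivalent first-order conditions. We use the numbering of the October 2008 version throughout.

A complete proof has two parts. One must show that the share equations have a unique solution and a nonsingular Jacobian, and one must then match the two sets of first-order conditions. DFS rely on BLP's contraction mapping for the first part. For the second, they eliminate the Lagrange multipliers and compare the result with the implicit derivative of the demand shocks.

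Our main purpose is to simplify both parts. The share equations are solved by making the products as attractive as possible without letting any share exceed its target. A single inequality gives uniqueness and nonsingularity. Predicted shares can then serve as coordinates, and in these coordinates the constraint merely fixes the value of some of the variables. There are no multipliers to eliminate and no implicit derivative to compute. For completeness, we also give brief derivations of inner-loop error bounds corresponding to DFS's Theorems 3–5.

Several earlier papers are close to ours. Su and Judd (2012) show that constrained and nested formulations of general structural estimators attain the same optimal value. Fukasawa (2026) states the reduced first-order condition under a nonsingularity assumption, which he obtains for static BLP from the contraction property. Invertibility of demand goes back to Berry (1994), who uses Brouwer's theorem. Berry, Gandhi and Haile (2013) prove injectivity under general substitution conditions. Li (2018) and Galichon and Salanié (2022) treat inversion as a convex program.

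The results below are therefore known, and the individual devices are classical. Taking a maximal subsolution is Perron's method, and related monotone arguments for systems of equations appear in Rheinboldt (1970). Our inequality is the dominant diagonal property used by Berry (1994) and BLP. Using constraint functions as coordinates is a textbook route to Lagrange multipliers. Our contribution is the short, complete argument obtained by combining them.

Sections 2 and 3 set out the model and the two formulations. Section 4 states the equivalence, and Section 5 treats inner-loop error. All proofs are in the appendix.

## 2 The Demand Model

There are $T$ markets, each with $J$ products and an outside good, labeled $0$. The structural parameter $\theta$ lies in an open set $\Theta\subseteq\mathbb R^m$. A consumer's utility index for product $j$ in market $t$ is $u_{jt}+\xi_{jt}$. Here $\xi_{jt}$ is the demand shock, and $u_{jt}$ is a real-valued random variable that collects characteristics, price and random coefficients. The distribution of $u$ depends on $\theta$ but not on $\xi$. Choice probabilities and predicted shares are

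$$
P_{jt}=\frac{e^{u_{jt}+\xi_{jt}}}{1+\sum_{k=1}^J e^{u_{kt}+\xi_{kt}}},\qquad P_{0t}=1-\sum_{j=1}^J P_{jt},\qquad s_{jt}(\xi;\theta)=E_\theta[P_{jt}]. \tag{1}
$$

The expectation may be an exact integral or an average over simulation draws. The vector $s(\xi;\theta)$ always belongs to the open set

$$
\Delta=\Big\{\sigma\in\mathbb R^{JT}:\ \sigma_{jt}>0\text{ for all }j,t,\quad \sum_{j=1}^J\sigma_{jt}<1\text{ for all }t\Big\}.
$$

We maintain two assumptions.

**Assumption 1.** The vector $S$ of observed shares belongs to $\Delta$.

**Assumption 2.** The function $s$ is continuously differentiable in $(\theta,\xi)$.

Without Assumption 1 the share equations have no solution. Assumption 2 is the usual condition for implicit differentiation, on which the DFS argument also depends. In the standard simulated model, where $u$ is linear in $\theta$ for each fixed draw, $s$ is infinitely differentiable.

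## 3 Two Formulations of the GMM Estimator

Given instruments $Z$ and a weighting matrix $W$, let $g(\xi)=Z'\xi/T$ and $Q(\xi)=g(\xi)'Wg(\xi)$. NFP with an exact inner loop solves

$$
\min_{\theta\in\Theta}\ q(\theta),\qquad q(\theta)=Q(\xi(\theta)), \tag{2}
$$

where $\xi(\theta)$ solves $s(\xi;\theta)=S$. Its first-order condition is $\nabla q(\theta)=0$. MPEC solves

$$
\min_{\theta\in\Theta,\ \xi\in\mathbb R^{JT}}\ Q(\xi)\quad\text{subject to}\quad s(\xi;\theta)=S. \tag{3}
$$

Its first-order conditions say that the gradient in $(\theta,\xi,\lambda)$ of the Lagrangian

$$
\mathcal L(\theta,\xi,\lambda)=Q(\xi)+\lambda'\big(S-s(\xi;\theta)\big)
$$

is zero.

## 4 The Equivalence of MPEC and NFP

### 4.1 Inverting the Market Share Equations

We first establish that shares and demand shocks carry the same information.

**Theorem 1.** *In model (1), for each $\theta$, the map $\xi\mapsto s(\xi;\theta)$ is a bijection from $\mathbb R^{JT}$ onto $\Delta$, and its Jacobian is everywhere nonsingular.*

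The proof is in Appendix A.1. It places no moment, support or density condition on the random coefficients.

### 4.2 Using Market Shares as Coordinates

The next result is DFS's Theorem 6, together with the corresponding statement about minimizers.

**Theorem 2.** *Under Assumptions 1 and 2, $\xi(\theta)$ exists, is unique and is continuously differentiable on $\Theta$. Moreover:*

1. *A pair $(\theta,\xi)$ satisfies the first-order conditions of (3) for some $\lambda$ if and only if $\xi=\xi(\theta)$ and $\nabla q(\theta)=0$. The multiplier is then unique.*
2. *A pair $(\theta,\xi)$ is a local (global) solution of (3) if and only if $\xi=\xi(\theta)$ and $\theta$ is a local (global) solution of (2).*

The proof is in Appendix A.2. To see the idea, let $\Phi(\theta,\sigma)$ be the GMM objective function that would result if the observed shares were $\sigma$. NFP minimizes $\Phi(\theta,S)$. MPEC, written in the new coordinates, minimizes $\Phi(\theta,\sigma)$ subject to $\sigma=S$.

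The proof is unchanged for any continuously differentiable objective function $Q(\theta,\xi)$. It also covers the sparse formulation that DFS implement, which minimizes $\eta'W\eta$ with the extra constraint $\eta=g(\xi)$. There one takes $\eta-g(\xi)$ as a further coordinate, and the extra constraint fixes it at zero.

### 4.3 Comparison with Earlier Proofs

Once inversion is granted, the multiplier calculation in DFS is itself short, so most of the saving concerns the complete argument. The contraction route has to truncate the iteration, obtain a uniform modulus below one, and show that the fixed point is unaffected by the truncation. The convex route introduces a surplus function, identifies its gradient with the shares, and establishes coercivity and a positive definite Hessian. Either route is then followed by a separate treatment of the first-order conditions.

The proof here has three steps: a maximum over a compact set, one inequality, and a change of variables. Beyond elementary calculus and bounded convergence, it uses only the inverse function theorem.

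## 5 Numerical Error from the Inner Loop

In practice, NFP iterates

$$
\xi^{h+1}=\Gamma_\theta(\xi^h),\qquad \Gamma_\theta(\xi)=\xi+\log S-\log s(\xi;\theta),
$$

and returns $\tilde\xi(\theta)=\xi^{h+1}$ as soon as $\|\xi^{h+1}-\xi^h\|_\infty\le\epsilon_{\rm in}$, where $\epsilon_{\rm in}>0$. The optimizer sees $\tilde q(\theta)=Q(\tilde\xi(\theta))$ and the analytic gradient $\tilde G(\theta)=G(\theta,\tilde\xi(\theta))$, where

$$
G(\theta,\xi)=-\Big(\frac{\partial s}{\partial\theta}\Big)'\Big[\Big(\frac{\partial s}{\partial\xi}\Big)'\Big]^{-1}\nabla Q(\xi).
$$

**Theorem 3.** *Let Assumption 1 hold and let $s$ be twice continuously differentiable. Let $\Theta_0\subset\Theta$ be compact, and suppose that for each $\theta\in\Theta_0$ the inner loop starts in the closed max-norm ball of a fixed radius $r$ around $\xi(\theta)$. Then $\Gamma_\theta$ is a contraction on that ball. Let $L(\theta)<1$ be any Lipschitz constant for it there, and put*

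$$
\delta(\theta)=\frac{L(\theta)}{1-L(\theta)}\,\epsilon_{\rm in}.
$$

*There is a constant $C$, independent of $\epsilon_{\rm in}$, such that for all $\theta,\hat\theta,\theta^*\in\Theta_0$:*

1. $|\tilde q(\theta)-q(\theta)|\le C\delta(\theta)$ *and* $\|\tilde G(\theta)-\nabla q(\theta)\|\le C\delta(\theta)$.
2. *If $\nabla q(\theta)=0$, the test $\|\tilde G(\theta)\|\le\epsilon_{\rm out}$ is passed whenever $\epsilon_{\rm out}\ge C\delta(\theta)$.*
3. $q(\hat\theta)-q(\theta^*)\le|\tilde q(\hat\theta)-q(\theta^*)|+C\delta(\hat\theta)$.
4. *If $q(\theta)-q(\theta^*)\ge c\|\theta-\theta^*\|^2$ on $\Theta_0$ for some $c>0$, and $\tilde q(\hat\theta)\le\tilde q(\theta^*)$, then $c\|\hat\theta-\theta^*\|^2\le C\big(\delta(\hat\theta)+\delta(\theta^*)\big)$.*

The proof is in Appendix A.3. Part 1 gives the bounds in DFS's Theorem 3. Part 2 corresponds to their Theorem 4, but we claim only that the stated tolerance is sufficient. Part 3 is the inequality of their Theorem 5, whose left side they write as the Taylor remainder $O(\|\hat\theta-\theta^*\|^2)$ at the exact minimizer $\theta^*$.

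Turning that inequality into a bound on the parameter error needs a growth condition, since $q$ could otherwise be flat. Part 4 supplies one and gives DFS's square-root rate. Lee and Seo (2016) obtain a linear rate under their own assumptions.

## 6 Conclusions

When observed shares are positive and predicted shares are continuously differentiable, MPEC and exact NFP have the same stationary points and the same local and global minimizers in the static BLP model. The reason is that predicted shares form a global coordinate system for the demand shocks. Neither this fact nor the equivalence requires any analysis of the inner loop. The contraction property is needed only to study the algorithm that approximates the inverse.

## A Proofs

### A.1 Proof of Theorem 1

Each market's shares depend only on that market's shocks, so we fix one market and suppress $t$ and $\theta$. The choice probabilities and their derivatives in $\xi$ are bounded, so we may pass limits and derivatives through the expectation.

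*The map is onto.* Fix $\sigma\in\Delta$. Regard the shares as continuous functions of $w=(e^{\xi_1},\dots,e^{\xi_J})$, now allowing $w_j=0$. The set

$$
K=\{w\ge0:\ s_j(w)\le\sigma_j\text{ for }j=1,\dots,J\}
$$

is closed and contains $0$. It is also bounded, because on $K$

$$
0<1-\sum_k\sigma_k\le E[P_0]\le E\Big[\frac1{1+e^{u_j}w_j}\Big]\quad\text{for each }j,
$$

and the right side tends to zero as $w_j\to\infty$. Choose $w$ to maximize $\sum_jw_j$ over $K$. If $s_j(w)<\sigma_j$ for some $j$, a small increase in $w_j$ preserves this inequality and raises no other share, contradicting maximality. Hence $s(w)=\sigma$. This forces every $w_j>0$, so $\xi=\log w$ is a solution.

*The map is one-to-one and its Jacobian is nonsingular.* Take $v\neq0$ and an index $j$ that maximizes $|v_j|$. Replacing $v$ by $-v$ if necessary, assume $v_j>0$. Then $\sum_{k=1}^JP_kv_k\le(1-P_0)v_j$, so at every $\xi$

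$$
\Big(\frac{\partial s}{\partial\xi}\,v\Big)_j=E\Big[P_j\Big(v_j-\sum_{k=1}^JP_kv_k\Big)\Big]\ge v_j\,E[P_jP_0]>0.
$$

Thus the Jacobian annihilates no nonzero vector. Also, $s_j$ is strictly increasing along every line with direction $v$, so points that differ by $v$ have different shares. ∎

### A.2 Proof of Theorem 2

We use the inverse function theorem in the following form: a $C^1$ bijection between open subsets of $\mathbb R^N$ with everywhere nonsingular Jacobian has a $C^1$ inverse.

By Theorem 1, the map $(\theta,\xi)\mapsto(\theta,s(\xi;\theta))$ is a bijection from $\Theta\times\mathbb R^{JT}$ onto $\Theta\times\Delta$. Its Jacobian is block triangular, with nonsingular diagonal blocks $I$ and $\partial s/\partial\xi$. It therefore has a $C^1$ inverse $(\theta,\sigma)\mapsto(\theta,X(\theta,\sigma))$. In particular, $\xi(\theta)=X(\theta,S)$ exists, is unique and is $C^1$.

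Put $\Phi(\theta,\sigma)=Q(X(\theta,\sigma))$, so that $q=\Phi(\cdot,S)$. In the coordinates $(\theta,\sigma,\lambda)$, the Lagrangian is

$$
\Phi(\theta,\sigma)+\lambda'(S-\sigma).
$$

By the chain rule, its gradient vanishes in the old coordinates exactly when it vanishes in the new ones, that is, when

$$
\sigma=S,\qquad\nabla_\theta\Phi(\theta,S)=0,\qquad\lambda=\nabla_\sigma\Phi(\theta,S).
$$

The first equation says $\xi=\xi(\theta)$, the second says $\nabla q(\theta)=0$, and the third only assigns a value to $\lambda$. This proves part 1.

The change of variables is a homeomorphism that carries the feasible set of (3) onto $\Theta\times\{S\}$ and its objective function to $q$. This proves part 2. ∎

### A.3 Proof of Theorem 3

As in BLP, the Jacobian of $\Gamma_\theta$ within a market has nonnegative entries $E[P_jP_k]/E[P_j]$ and row sums $1-E[P_jP_0]/E[P_j]<1$. The row sums are continuous, so their maximum over the compact ball is below one. By the mean value inequality, $\Gamma_\theta$ is a max-norm contraction there. The center $\xi(\theta)$ is a fixed point, so the iterates stay in the ball and converge, and the loop stops. At the last step,

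$$
\|\tilde\xi(\theta)-\xi(\theta)\|_\infty\le L(\theta)\|\xi^h-\xi(\theta)\|_\infty\le L(\theta)\big(\epsilon_{\rm in}+\|\tilde\xi(\theta)-\xi(\theta)\|_\infty\big).
$$

Rearranging gives the standard estimate $\|\tilde\xi(\theta)-\xi(\theta)\|_\infty\le\delta(\theta)$.

Since $\xi(\cdot)$ is continuous, all the balls lie in one compact convex set $D$. By Theorem 1 and the smoothness of $s$, both $Q$ and $G$ are $C^1$. They therefore have a common Lipschitz constant $C$ in $\xi$ on $\Theta_0\times D$. Differentiating $s(\xi(\theta);\theta)=S$ shows that $G(\theta,\xi(\theta))=\nabla q(\theta)$. Part 1 follows, and part 2 is an immediate consequence.

By part 1,

$$
q(\hat\theta)-q(\theta^*)\le\tilde q(\hat\theta)-q(\theta^*)+C\delta(\hat\theta).
$$

This gives part 3. For part 4, bound the left side below by $c\|\hat\theta-\theta^*\|^2$, and on the right use $\tilde q(\hat\theta)\le\tilde q(\theta^*)\le q(\theta^*)+C\delta(\theta^*)$. ∎
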